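# Exact Least-Squares and $\ell_1$ Solutions of Inconsistent Linear Equalities and Inequalities in Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the cost of inconsistency in a system of $m$ linear equalities and inequalities in $n$ unknowns is studied. Cost is measured by the number of passes over the rows, read in a fixed worst-case order. With memory for about $m^{1/r}$ rows, a consistent system is known to be solvable exactly in $O(nr)$ passes.

It is shown that any randomized method with $cm^{1/r}$ bits of memory needs at least $\binom{n+r}{n}-1$ passes to find an exact minimizer of the one-sided least-squares function, or of the sum of the violations. Here $n$ and $r$ are arbitrary but fixed, $m$ is large, the data are integers of $O(\log m)$ bits, and the constants depend on $n$ and $r$. The order $r^n$ is shown to be optimal for every fixed $n$.

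For the sum of the violations, which includes least absolute deviations regression, more is proved. No exact method whose memory is polynomial in $n$, $\log m$, and the bit length of an entry can have a number of passes polynomial in $n$ and $\log m$.

**Key words.** one-sided least squares, inconsistent systems, least absolute deviations, active-set strategies, multipass algorithms, lower bounds

**AMS subject classifications.** 65K05, 90C60, 68Q17

## 1. Introduction

In this paper, we study the exact solution of a possibly inconsistent system

$$c_i(x)=0,\quad i\in E,\qquad\qquad c_i(x)\le 0,\quad i\in I, \tag{1.1}$$

where the functions $c_i:\mathbb R^n\to\mathbb R$ are affine and the sets $E$ and $I$ partition $\{1,\dots,m\}$. By a solution we mean a minimizer of one of the functions

$$\Phi_2(x)=\frac12\Big\{\sum_{i\in E}c_i(x)^2+\sum_{i\in I}c_i(x)_+^2\Big\},\qquad \Phi_1(x)=\sum_{i\in E}|c_i(x)|+\sum_{i\in I}c_i(x)_+, \tag{1.2}$$

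where $\xi_+=\max\{\xi,0\}$. We are interested in the case in which $m$ is much larger than $n$.

Han [9] gave a finitely terminating Newton method for $\Phi_2$; see also Bramley and Winnicka [3]. Dennis, El-Alem, and Williamson [8] minimized $\Phi_2$, for nonlinear $c_i$, by two trust-region algorithms. Their algorithms repeatedly scan the constraints, condense some of them into a small model, and in this way search for the inequalities that are violated at the solution. Their second algorithm spends extra work on selecting the model. We ask how many scans this search takes when the selection is made in the best possible way.

For consistent systems few scans are needed. Clarkson's sampling method [6], as implemented by Assadi, Karpov, and Zhang [2], solves a linear program in $O(nr)$ passes while storing $m^{1/r}\,\mathrm{poly}(n,\log m)$ rows. The number of passes does not depend on the size of the data. The same bound applies to minimizing the largest violation in (1.1).

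For sums of violations, the classical exact methods use the multidimensional search of Megiddo [12]; see Zemel [18] and Megiddo and Tamir [13]. Their cost grows exponentially with $n$. Chan and Chen [5] used such a search to solve linear programs in $O(r^{n-1})$ passes, a bound that [2] reduced to $O(nr)$. One might expect a similar reduction for (1.2). The lower bounds for medians [4], [14] and for planar linear programs [2], [5] are linear in $r$ and do not exclude it.

We prove that no such reduction is possible. For fixed $n$ and $r$, large $m$, and $cm^{1/r}$ bits of memory, exact minimization of either function in (1.2) takes at least

$$\binom{n+r}{n}-1$$

passes in the worst case. For every fixed $n$, multidimensional search attains this order in $r$. For $\Phi_1$ the hard data are short enough to give two further results, in which the memory is any fixed polynomial in $n$, $\log m$, and the bit length of an entry. First, $2^n-1$ passes are needed on systems with $\log m=O(n^3)$. Second, for each $K$, at least $n^K$ passes are needed on systems whose total size is polynomial in $n$.

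The source of the difference is that a linear program is determined by a few rows, whereas every violated row contributes to the gradient of (1.2). We build a long chain of families of slabs, in which the gradient contributed by each family selects one slab of the next. The selected slabs must have a common point. Their positions must therefore depend on earlier selections, and this could reveal the solution in advance. We conceal the dependence under random displacements in other coordinates. Nesting this device gives the binomial coefficient.

The use of pointer chasing to bound passes is standard [15], as is its encoding by medians when $n=1$ [4]. Hiding a correlation at one of many indices is the idea behind lower bounds for set disjointness [16], and Assadi, Chen, and Khanna [1] combined that idea with pointer chasing for graph problems. To our knowledge, the nested construction and the resulting bounds are new.

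Section 2 defines the class of methods, and section 3 places known methods in it. Sections 4–6 construct the hard systems. The lower bounds are proved in section 7 and the upper bound in section 8. Section 9 discusses limitations and open questions.

## 2. Preliminaries

A *row* consists of the coefficients of one function $c_i$ and its type, equality or inequality. The system has *length* $L$ if all coefficients are integers of absolute value at most $2^L$.

A *$B$-bit method* works in passes. During a pass it holds a string of $B$ bits and reads the rows in the order $1,\dots,m$. After each row it replaces the string by a new one. The string left at the end of a pass is the *record* of that pass. Each replacement may depend in any way on the current string, the current row and its index, all earlier records, and a random seed. The output is any function of the records and the seed.

There is no limit on computation, and earlier records are kept free of charge. In particular, every multipass algorithm with $B$ bits of memory is a $B$-bit method. A method *minimizes* $\Phi$ on a family of systems if, on each member, it returns an exact minimizer with probability at least $2/3$.

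We write $\mathbf 1_j$ for the $j$th unit vector. The distance between probability laws is the total variation distance. Entropy and mutual information are measured with natural logarithms.

## 3. Active-set and sampling methods

Let $C=(c_1,\dots,c_m)^T$. Let $W(x)$ be the 0–1 diagonal matrix that selects the equalities and the inequalities with $c_i(x)\ge0$. For affine $C$, the model used at $x$ by the single-model algorithm of [8] is

$$\tfrac12\|W(x)C(x+s)\|_2^2 .$$

It is determined by the $(n+1)\times(n+1)$ Gram matrix of the selected data. This integer matrix has $O(n^2(L+\log m))$ bits and can be accumulated in one pass. Thus each trial step costs one pass, even in exact arithmetic. The same is true of each inner iteration of the model selection procedure in [8].

The definition in section 2 permits much more. A method may keep rows explicitly, build many models at once, and solve piecewise-quadratic subproblems. It may also attach to every row a weight that is recomputed from the earlier records, as in [2]. We will use the following result for comparison.

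**THEOREM 3.1** ([2, Result 1 and Theorem 1]). *For $1\le r\le\ln m$, a linear program with $n$ variables and $m$ constraints can be solved with high probability in $O(nr)$ passes, using memory for $m^{1/r}\,\mathrm{poly}(n,\log m)$ rows.*

## 4. The dominance property

Consider a rooted ordered tree of depth $r\ge1$. Number its nodes $0,1,\dots,T$ in preorder, so that $0$ is the root, and put $S=T+1$. Let $\pi(p)$ be the parent of $p$. Let $\mathrm{path}(t)$ be the set of nonroot nodes on the path from the root to $t$, including $t$. Note that $\pi(t+1)$ is $t$ or an ancestor of $t$.

Give each nonroot node $s$ a *coordinate* $j(s)\in\{1,\dots,n\}$, and give each coordinate $j$ a *level* $\ell(j)\in\{0,\dots,g-1\}$. We call the tree *admissible* if the following assumptions hold.

*Assumption 1.* If $\pi(p)\neq0$, then either $j(p)=j(\pi(p))$ or $\ell(j(p))<\ell(j(\pi(p)))$.

*Assumption 2.* If $\pi(p)<s<p$, then $j(s)$ is not the coordinate of any node of $\mathrm{path}(p)$.

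The nodes $s$ in Assumption 2 are the earlier siblings of $p$ and their descendants. It follows that the next two trees are admissible.

*The binomial tree.* The nodes are the nonincreasing sequences of length at most $r$ with entries in $\{1,\dots,n\}$. A child is obtained by appending one entry, and children are listed in increasing order. The coordinate of a node is its last entry, and $\ell(j)=j-1$. Here $S=\binom{n+r}{n}$ and $g=n$.

*The complete tree.* For $n\ge r$, take the complete $b$-ary tree of depth $r$, with $b=\lfloor n/r\rfloor$. Label $br$ of the coordinates by pairs $(d,i)$ with $1\le d\le r$ and $1\le i\le b$. A node of depth $d$ that is an $i$th child has coordinate $(d,i)$, of level $r-d$. Here $S=1+b+\dots+b^r$ and $g=r$.

We will use two choices of exponents:

$$\text{(I)}\quad e_s=s\,S^{\ell(j(s))},\qquad\qquad \text{(II)}\quad e_s=8^s .$$

For $\lambda>1$ and $1\le s\le T$, put $u_s=\lambda^{-e_s}\mathbf 1_{j(s)}$.

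Given $t\ge1$, let $j_1,\dots,j_h$ be the distinct coordinates on $\mathrm{path}(t)$, in order of appearance. By Assumption 1, each occupies a consecutive part of the path, and their levels decrease strictly. Let $q_i$ be the last node of the path with coordinate $j_i$. Define

$$\alpha_i=e_{q_i}+\dots+e_{q_h},\qquad a_t=\sum_{i=1}^h\lambda^{\alpha_i}\mathbf 1_{j_i},\qquad M_{ts}=a_t^Tu_s .$$

Since $\sum_{l<\ell}TS^l=S^\ell-1$, we have

$$\alpha_1<S^g\ \text{ under (I)},\qquad\qquad \alpha_1<2\cdot8^t\ \text{ under (II)}. \tag{4.1}$$

The following lemma says that, as measured by $a_t$, each node of $\mathrm{path}(t)$ dominates all other nodes that come after its parent.

**LEMMA 4.1.** *Let Assumptions 1 and 2 hold, and use either choice of exponents. Then $M_{tt}=1$, and for every $p\in\mathrm{path}(t)$ we have $M_{tp}\ge1$ and*

$$0\le M_{ts}\le M_{tp}/\lambda\qquad\text{for all } s>\pi(p),\ s\ne p. \tag{4.2}$$

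*Proof.* Since $q_h=t$, we have $M_{tt}=1$. Let $j(p)=j_i$ and put $\alpha_{h+1}=0$. The exponents $e_s$ increase along nodes with the same coordinate. Hence

$$\log_\lambda M_{tp}=\alpha_i-e_p\ge\alpha_{i+1}\ge0 .$$

If $j(s)$ does not occur on the path, then $M_{ts}=0$. Otherwise $j(s)=j_{i'}$ for some $i'$, and $\log_\lambda M_{ts}=\alpha_{i'}-e_s$.

If $i'>i$, this exponent is at most $\alpha_{i+1}-1$. If $i'=i$, Assumption 2 gives $s>p$, so $e_s\ge e_p+1$. In both cases (4.2) follows.

Let $i'<i$. Since $s>\pi(p)\ge q_{i'}$, the node $s$ is not on the path. By Assumption 2, it does not lie between two consecutive nodes of the path. Hence $s>t$. Under (II), $e_s\ge8^{t+1}>\alpha_{i'}$. Under (I),

$$e_s\ge e_{q_{i'}}+S^{\ell(j_{i'})}>e_{q_{i'}}+\sum_{l<\ell(j_{i'})}TS^l\ge\alpha_{i'} .$$

Thus $M_{ts}\le1/\lambda\le M_{tp}/\lambda$. $\square$

## 5. The random tables

Fix an admissible tree, a choice of exponents, and a memory bound $B\ge1$. Let $N$ be the least power of two with

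$$N\ge1600\,S^6B, \tag{5.1}$$

and put $\lambda=N^{r+3}$. Let $Q$ be the least power of $\lambda$ with $Q\ge\lambda\|a_t\|_1$ for all $t$. Put

$$\mathcal K=\{0,\dots,N-1\},\qquad \mathcal V=\{0,1/Q,\dots,1-1/Q\}.$$

**5.1. The hidden point.** Let $\omega_s=(k_s,v_s)$, for $s=1,\dots,T+1$, be independent and uniform on $\mathcal K\times\mathcal V$. The last pair serves only to keep the notation uniform. We write $\omega$ for the whole sequence and $\omega_{<s}$ for its first $s-1$ terms. Define

$$d_s=4k_s+v_s\in[0,4N),\qquad x_*=\sum_{s=1}^Td_su_s .$$

For $p\in\mathrm{path}(t)$, let $h_{tp}$ be the number

$$\frac1{M_{tp}}\sum_{\pi(p)<s<p}M_{ts}d_s$$

rounded down to a multiple of $1/Q$. It depends only on $\omega_{<p}$. By (4.2), $0\le h_{tp}\le4NT/\lambda$.

**5.2. Masks and messages.** An *address* of node $t$ is a string $\kappa=(\kappa_p)_{p\in\mathrm{path}(t)}$ with entries in $\mathcal K$. Its *true address* is $\kappa^t=(k_p)_{p\in\mathrm{path}(t)}$. The root has one address, the empty string.

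There is one player for each node. The table of player $t$ contains

- a *mask* $X_{tp}[\kappa]\in\mathcal V$ for each $p\in\mathrm{path}(t)$ and each address $\kappa$ of $p$;
- a *message* $Y_t[\kappa]\in\mathcal K\times\mathcal V$ for each address $\kappa$ of $t$.

At the true addresses we *plant* the values

$$X_{tp}[\kappa^p]=(v_p+h_{tp})\bmod1,\qquad Y_t[\kappa^t]=\omega_{t+1}. \tag{5.2}$$

All other entries are uniform and independent. We call $\omega$ *regular* if $v_p+h_{tp}<1$ for all $t$ and all $p\in\mathrm{path}(t)$.

For an address $\kappa$ of $t\ge1$, let $\kappa|p$ be its restriction to $\mathrm{path}(p)$. From its own table, player $t$ can compute the *center*

$$z_t(\kappa)=\sum_{p\in\mathrm{path}(t)}M_{tp}\big(4\kappa_p+X_{tp}[\kappa|p]\big).$$

The following lemma shows that the centers are well separated and that the true ones are all compatible with $x_*$.

**LEMMA 5.1.** *We have $\|x_*\|_\infty\le1/8$. If $\kappa$ precedes $\kappa'$ lexicographically, then $z_t(\kappa')-z_t(\kappa)\ge2$. With probability at least $0.99$, $\omega$ is regular, and then*

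$$|a_t^Tx_*-z_t(\kappa^t)|\le1/4,\qquad t=1,\dots,T. \tag{5.3}$$

*Proof.* Since $e_s\ge1$, we have $\|x_*\|_\infty\le4NT/\lambda\le1/8$. If $\kappa$ and $\kappa'$ first differ at $p$, then (4.2) gives

$$z_t(\kappa')-z_t(\kappa)\ge M_{tp}(3-4NT/\lambda)\ge2 .$$

The variable $v_p$ is independent of $h_{tp}$. Hence $\omega$ fails to be regular with probability at most $T^2\cdot4NT/\lambda\le0.01$.

Let $\omega$ be regular. Every $s\le t$ lies in exactly one interval $\pi(p)<s\le p$ with $p\in\mathrm{path}(t)$. So $a_t^Tx_*=\sum_sM_{ts}d_s$ differs from $z_t(\kappa^t)$ only by the rounding errors and the terms with $s>t$. We have $M_{tp}\le\|a_t\|_1\le Q/\lambda$, and $M_{ts}\le1/\lambda$ for $s>t$. The difference is therefore at most $(r+4NT)/\lambda\le1/4$. $\square$

## 6. The hard systems

We now convert the tables into rows. In both constructions each player produces a fixed number of rows from its own table alone.

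**6.1. The sum of the violations.** In this construction the gradients contributed by the players telescope.

**LEMMA 6.1.** *With exponents* (I)*, the players can produce at most $2SN^r$ equalities, of length $O(S^{g+2}\log N)$, with the following property. If $\omega$ is regular, then every minimizer $x$ of $\Phi_1$ satisfies*

$$|a_T^T(x-x_*)|\le1. \tag{6.1}$$

*Proof.* For an address $\kappa$ of $t\ge1$, let $\rho_t(\kappa)$ be the number of addresses of $t$ that precede $\kappa$ minus the number that follow it. For $t<T$, form an address $\kappa^+$ of $t+1$ by restricting $\kappa$ to $\mathrm{path}(\pi(t+1))$ and appending the first component of $Y_t[\kappa]$. By (5.2), $(\kappa^t)^+=\kappa^{t+1}$. Put

$$b_t(\kappa)=-Q^{-1}\rho_{t+1}(\kappa^+)\,a_{t+1}\quad(t<T),\qquad b_T(\kappa)=0 .$$

Then $|b_t(\kappa)^Tx_*|\le N^r/\lambda\le1/8$.

For each of its addresses $\kappa$, player $t\ge1$ contributes the two terms

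$$Q^{-t}\Big|(a_t+b_t(\kappa))^Tx-z_t(\kappa)+\tfrac12\Big|+Q^{-t}\Big|(a_t-b_t(\kappa))^Tx-z_t(\kappa)-\tfrac12\Big|. \tag{6.2}$$

Player $0$ reads $k_1$ from its message and computes $\rho=\rho_1(\kappa^1)$, which is odd. It contributes

$$2Q^{-1}|\rho|\,\big|a_1^Tx-5N\operatorname{sign}\rho\big|. \tag{6.3}$$

Let $\omega$ be regular, and evaluate the two residuals in (6.2) at $x_*$. By Lemma 5.1, both are positive if $\kappa$ precedes $\kappa^t$, and both are negative if $\kappa$ follows $\kappa^t$. For $\kappa=\kappa^t$, the first is positive and the second is negative. The gradient of the terms of player $t$ at $x_*$ is therefore

$$2Q^{-t}\big(\rho_t(\kappa^t)a_t+b_t(\kappa^t)\big)=f_t-f_{t+1},$$

where $f_t=2Q^{-t}\rho_t(\kappa^t)a_t$ and $f_{T+1}=0$. Since $|a_1^Tx_*|<5N$, the gradient of (6.3) is $-f_1$. Hence $\nabla\Phi_1(x_*)=0$.

It follows that, for all $x$,

$$\Phi_1(x)-\Phi_1(x_*)=\sum_i\big(|c_i(x)|-\operatorname{sign}(c_i(x_*))\,c_i(x)\big).$$

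Every term is nonnegative, so no residual has the opposite sign at a minimizer $x$. Apply this to (6.2) with $t=T$ and $\kappa=\kappa^T$. We obtain $|a_T^Tx-z_T(\kappa^T)|\le1/2$, and (5.3) gives (6.1).

Finally, absorb the weights into the rows. All coefficients are multiples of $Q^{-T-1}$ and have absolute value at most $Q^2$. Multiply them by $Q^{T+1}$. By (4.1), $Q\le\lambda^{S^g+1}$. Since $r\le S$, the length is $O(S^{g+2}\log N)$. $\square$

**6.2. The least-squares function.** Here each message supplies one term of the sum that defines $x_*$. To preserve convexity the terms must decrease much faster, which is the reason for exponents (II).

**LEMMA 6.2.** *With exponents* (II)*, the players can produce at most $96SN^r+4n$ rows, of length at most $\mathrm{poly}(n)\,2^{O(S)}\log N$, with the following property. If $\omega$ is regular, then $x_*$ is the unique minimizer of $\Phi_2$.*

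*Proof.* The function

$$\tau(\xi)=2\big[(\xi+1)_+-(\xi+\tfrac12)_+-(\xi-\tfrac12)_++(\xi-1)_+\big]$$

equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $1\le t<T$, let $D_t(\kappa)=4k+v$, where $(k,v)=Y_t[\kappa]$. Define

$$G_t(\xi)=\sum_\kappa D_t(\kappa)\int_{-\infty}^{\xi}\tau(\zeta-z_t(\kappa))\,d\zeta$$

and

$$F(x)=\tfrac12\|x-d_1u_1\|_2^2-\sum_{t=1}^{T-1}\lambda^{-e_{t+1}}\Big[G_t\big((a_t+\mathbf 1_{j(t+1)})^Tx\big)-G_t(a_t^Tx)\Big].$$

Let $\omega$ be regular. By Lemma 5.1, at $x_*$ both arguments of $G_t$ lie within $1/2$ of $z_t(\kappa^t)$. At both of them $G_t'=D_t(\kappa^t)=d_{t+1}$. Hence

$$\nabla F(x_*)=x_*-d_1u_1-\sum_{t=1}^{T-1}d_{t+1}u_{t+1}=0 .$$

It remains to write $F$ in the form (1.2). Expanding the integrals gives

$$2F(x)=\|x-d_1u_1\|_2^2+\sum_i\gamma_i(y_i^Tx-\beta_i)_+^2 .$$

Player $t$ owns at most $8N^r$ of these terms. For them, $y_i$ is $a_t$ or $a_t+\mathbf 1_{j(t+1)}$, and $|\gamma_i|\le\theta_i$, where $\theta_i=8N\lambda^{-e_{t+1}}$. Neither $y_i$ nor $\theta_i$ depends on the tables.

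Add $2\theta_i\xi^2$, with $\xi=y_i^Tx$, to the $i$th term. If $\gamma_i\ge0$, the result is

$$\theta_i\xi^2+\theta_i\xi^2+\gamma_i(\xi-\beta_i)_+^2 .$$

If $\gamma_i<0$, use the identity $\zeta_+^2+(-\zeta)_+^2=\zeta^2$. Up to a constant, the result is

$$(\theta_i-|\gamma_i|)\xi^2+\theta_i\big(\xi+|\gamma_i|\beta_i/\theta_i\big)^2+|\gamma_i|(\beta_i-\xi)_+^2 .$$

In either case we have two equalities and one inequality, with nonnegative weights.

Player $0$ takes the remainder

$$\|x-d_1u_1\|_2^2-\sum_i2\theta_i(y_i^Tx)^2. \tag{6.4}$$

By (4.1), $\|y_i\|_2^2\le\lambda^{4\cdot8^t}$ for the terms of player $t$. Thus

$$\sum_i2\theta_i\|y_i\|_2^2\le128\,TN^{r+1}\lambda^{-32}<1,$$

and (6.4) is strictly convex. Completing squares writes it, up to a constant, as a positively weighted sum of $n$ squares of rational affine functions. So $F$ is strictly convex, and $x_*$ is its unique minimizer.

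The numbers $\gamma_i$, $\beta_i$, $\theta_i^{\pm1}$, and $d_1$ are dyadic with $2^{O(S)}\log N$ bits, and the Hessian of (6.4) does not depend on the tables. All denominators can therefore be cleared by fixed factors of $\mathrm{poly}(n)\,2^{O(S)}\log N$ bits. This leaves integer rows with nonnegative integer weights. Each weight is a sum of four squares, so each weighted row can be replaced by four unweighted rows. For the resulting system, $\Phi_2$ is a positive multiple of $F$ plus a constant. $\square$

## 7. Lower bound results

In this section we first show that the players cannot locate $x_*$ in few rounds of communication. We then derive our main results.

In a *round*, the players $T,T-1,\dots,0$ speak in this order. Each announces $B$ bits, which depend on its own table and on everything announced so far. The output of a protocol is a function of the transcript.

**LEMMA 7.1.** *Let the tables be drawn as in section 5. The output $x$ of any deterministic protocol with at most $T-1$ rounds satisfies* (6.1) *with probability at most $1/10$.*

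*Proof.* We plant the entries (5.2) gradually. For $0\le s\le T$, let $P_s$ be the law in which only the masks $X_{tp}$ with $p\le s$ and the messages $Y_t$ with $t<s$ are planted. Let $R_s$ be the law in which the message $Y_s$ is planted as well. All unplanted entries are uniform and independent. The sequence

$$P_0,\ R_0,\ P_1,\ R_1,\ \dots,\ P_T,\ R_T$$

ends with the law of section 5. All distances below are between the induced laws of $(\Pi,\omega)$, where $\Pi$ is a specified initial part of the transcript.

*Step 1. Likelihood ratios.* The tables that produce $\Pi$ form a product set $\prod_tA_t(\Pi)$, and $A_t(\Pi)$ changes only when player $t$ speaks. Under each of our laws, the tables are independent given $\omega$. Hence

$$\Pr[\Pi\mid\omega]=\prod_t\Pr[\text{table } t\in A_t(\Pi)\mid\omega].$$

Suppose that a group $Z$ of unplanted entries of player $t$, uniform on a set $\mathcal Z$, is now planted with the value $z$. By Bayes' rule, the factor of player $t$ is multiplied by

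$$|\mathcal Z|\,\Pr[Z=z\mid\text{table } t\in A_t(\Pi),\ \omega]. \tag{7.1}$$

So if two laws differ only in the table of player $t$, their distance changes only when that player speaks.

We may therefore define $\Delta(s,k)$ as the distance between $P_s$ and $R_s$ when player $s$ has spoken exactly $k$ times. Clearly $\Delta(s,0)=0$. We will show that

$$\Delta(s,k)\le\Delta(s-1,k-1)+\delta\quad(s,k\ge1),\qquad\text{where }\delta=S^2\sqrt{B/N}. \tag{7.2}$$

*Step 2. A common minorant.* Let $\Pi$ end with the $k$th announcement of player $s$. Player $s-1$ has then spoken $k-1$ times.

To pass from $R_{s-1}$ to $P_s$, we plant $X_{ts}[\kappa^s]$ for each $t$ with $s\in\mathrm{path}(t)$. To pass from $R_{s-1}$ to $R_s$ we do the same, except that for player $s$ we plant the pair $(X_{ss}[\kappa^s],Y_s[\kappa^s])$. Together these two passages involve at most $S$ factors of the form (7.1). Call them $\varrho_1,\varrho_2,\dots$, and put

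$$\Psi=\min\Big\{1,\ \sum_l(1-\varrho_l)_+\Big\}.$$

Any product of distinct factors is at least $1-\Psi$. Thus each of $R_{s-1}$, $P_s$, and $R_s$ dominates the measure $(1-\Psi)R_{s-1}$. The distance between any two of these three laws is then at most $\mathbb E_{R_{s-1}}\Psi$.

The factors concern only players $t\ge s$, whose tables have the same conditional law under $P_{s-1}$ and $R_{s-1}$. So $\Psi$ is also defined under $P_{s-1}$, as the same function of $(\Pi,\omega)$, and

$$\mathbb E_{R_{s-1}}\Psi\le\Delta(s-1,k-1)+\mathbb E_{P_{s-1}}\Psi. \tag{7.3}$$

*Step 3. The information estimate.* We work under $P_{s-1}$ and fix one factor $\varrho_l$. For $i\in\mathcal K$, let $Z_i$ be the corresponding entry, or pair of entries, at the address $(\kappa^{\pi(s)},i)$. Given $\omega_{<s}$, the variables $Z_0,\dots,Z_{N-1}$ are independent and uniform.

The tables do not depend on $\omega_s,\omega_{s+1},\dots$, and $h_{ts}$ is a function of $\omega_{<s}$. Hence, given $(\Pi,\omega_{<s})$, the index $k_s$ and the value to be planted are independent and uniform. Let $\epsilon_i$ be the distance from the uniform law to the law of $Z_i$ given $(\Pi,\omega_{<s})$. Averaging over the index and the value gives

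$$\mathbb E(1-\varrho_l)_+=\frac1N\sum_i\mathbb E\,\epsilon_i .$$

By Pinsker's inequality [7], Jensen's inequality, and the independence of the $Z_i$,

$$\frac1N\sum_i\mathbb E\,\epsilon_i\le\Big(\frac1{2N}\sum_iI(Z_i;\Pi\mid\omega_{<s})\Big)^{1/2}\le\Big(\frac{H(\Pi)}{2N}\Big)^{1/2}\le S\sqrt{B/N}.$$

The last inequality holds because $\Pi$ has at most $S^2B$ bits. Therefore $\mathbb E_{P_{s-1}}\Psi\le\delta$. With Step 2, this proves (7.2).

*Step 4. Conclusion.* Let $\Pi$ be the full transcript of $k\le T-1$ rounds. By (7.2), the distance from $P_{T-1}$ to $R_{T-1}$ is at most $k\delta$. The laws $R_{T-1}$ and $R_T$ differ only in the table of player $T$. By Steps 1–3 with $s=T$, their distance is also at most $k\delta$. By (5.1), the distance from $P_{T-1}$ to $R_T$ is at most $2T\delta\le1/20$.

Under $P_{T-1}$, the index $k_T$ is uniform given $(\Pi,\omega_{<T})$. Also,

$$a_T^Tx_*=\sum_{s<T}M_{Ts}d_s+4k_T+v_T .$$

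Given $(\Pi,\omega_{<T})$, inequality (6.1) can thus hold for at most one value of $k_T$. Its probability is at most $1/N$ under $P_{T-1}$, and at most $1/N+1/20\le1/10$ under $R_T$. $\square$

We can now prove the main theorem.

**THEOREM 7.2.** *Suppose that there is an admissible tree on $n$ coordinates with $S$ nodes, depth $r$, and $g$ levels. Let $B\ge1$, let $N$ be as in section 5, and let $\Phi$ be $\Phi_1$ or $\Phi_2$. Then there is a finite family of systems in $n$ unknowns, with at most $96SN^r+4n$ rows, on which every $B$-bit method that minimizes $\Phi$ needs at least $S-1$ passes. The length is $O(S^{g+2}\log N)$ for $\Phi_1$ and at most $\mathrm{poly}(n)\,2^{O(S)}\log N$ for $\Phi_2$.*

*Proof.* Take the systems produced from all possible tables in Lemma 6.1 or Lemma 6.2. List the rows of player $T$ first, then those of player $T-1$, and so on. One pass is simulated by one round: each player processes its rows and announces the current string.

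Suppose that a method minimizes $\Phi$ on this family in at most $S-2=T-1$ passes. Draw the tables as in section 5. By averaging, we can fix the seed so that the method succeeds with probability at least $2/3$. By Lemmas 5.1, 6.1, and 6.2, its output then satisfies (6.1) with probability at least $2/3-0.01$. This contradicts Lemma 7.1. $\square$

**COROLLARY 7.3.** *For all $n,r\ge1$ there are constants $c,C>0$ such that the following holds for all sufficiently large $m$. A method with at most $cm^{1/r}$ bits that minimizes $\Phi_1$, or $\Phi_2$, on all systems with $n$ unknowns, $m$ rows, and length $C\log m$ needs at least $\binom{n+r}{n}-1$ passes.*

*Proof.* Use the binomial tree and $B=\lfloor cm^{1/r}\rfloor$. Since $N\le3200S^6B$, the family has at most $m$ rows when $c$ is small enough. Pad it with zero rows. $\square$

The next corollary lets the dimension grow.

**COROLLARY 7.4.** *Fix an integer $K\ge1$, and consider methods that minimize $\Phi_1$ with $B\le(nL\log m)^K$ bits. For all sufficiently large $n$,*

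(i) *there is a family with $\log m=O(n^3)$ and $L\le2^{O(n^2)}$ on which they need at least $2^n-1$ passes;*

(ii) *there is a family with $m,L\le n^{O(1)}$ on which they need at least $n^K$ passes.*

*The implied constants depend only on $K$. Both families consist of equalities.*

*Proof.* (i) Use the binomial tree with $r=n$, so that $2^n\le S\le4^n$, and take $B=2^{3Kn^2}$. Then $\log N=O(n^2)$, $\log m=O(n^3)$, and $L\le2^{2n^2+O(n)}$. Hence $(nL\log m)^K\le B$ for large $n$.

(ii) Use the complete tree with $r=K+1$, so that $n^K<S\le n^r$ for large $n$, and take $B=n^{K(r+2)^2}$. Then $m\le n^{O(1)}$ and $L=O(n^{r(r+2)}\log n)$. Again $(nL\log m)^K\le B$ for large $n$. $\square$

For comparison, consider consistent systems of the same sizes. By Theorem 3.1, memory for $\mathrm{poly}(n)$ rows suffices to solve them in $O(n^4)$ passes in case (i) and in $O(n)$ passes in case (ii).

## 8. A matching algorithm in fixed dimension

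The following theorem shows that the exponent $n$ of $r$ in Corollary 7.3 is the right one. The algorithm is Megiddo's search [12], arranged in passes in the manner of Chan and Chen [5].

We use two standard facts about a multiset $\mathcal H$ of hyperplanes in a space of fixed dimension $d$.

- Let $2\le s\le m$. With probability at least $1-m^{-2}$, a sample of $O(s\log m)$ independent uniform members of $\mathcal H$ meets every open simplex that is met by more than $|\mathcal H|/s$ members [10].
- The pieces into which $k\ge1$ hyperplanes cut a simplex can be triangulated, without new vertices, into $O(k^d)$ simplices [11].

**THEOREM 8.1.** *Let $n\ge1$ and $r\ge2$, and let $m$ be sufficiently large in terms of $n$ and $r$. Let $\Phi$ be $\Phi_1$ or $\Phi_2$. Let $k_*$ be the least number such that, for every $L\ge1$, some method with $m^{1/r}L$ bits minimizes $\Phi$ in $k_*$ passes on all systems with $n$ unknowns, $m$ rows, and length $L$. Then*

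$$\frac{r^n}{n!}-1\le k_*\le4(2n^2r+1)^n .$$

*Proof.* For the lower bound, apply Corollary 7.3 with $r-1$ in place of $r$. We have $m^{1/r}C\log m\le cm^{1/(r-1)}$ for large $m$, and $\binom{n+r-1}{n}\ge r^n/n!$.

For the upper bound, call a rational number *short* if it has $O(L+\log m)$ bits, with a constant depending on $n$ and $r$. We minimize $\Phi$ recursively over a flat $\mathcal F$ of dimension $d$ with a short description. For $d=0$ no pass is needed.

The set $\mathcal X$ of minimizers over $\mathcal F$ is a nonempty polyhedron described by inequalities with short coefficients. Indeed, for $\Phi_1$ it is a face of a polyhedron defined in $\mathcal F$ by signs of the rows. For $\Phi_2$ it is the set on which the violations take one fixed value, and the nonzero violations are residuals of an ordinary least-squares problem over $\mathcal F$. Hence $\mathcal X$ contains a short point. Moreover, for an affine function $y$ with short coefficients, the finite endpoints of the interval $y(\mathcal X)$ are short [17, Chap. 10].

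*The side test.* Let such a function $y$ be nonconstant on $\mathcal F$. From the size bound we can choose a short $\eta>0$ such that $y(\mathcal X)$ contains $0$ whenever it meets $[-\eta,\eta]$. Put

$$\varphi(\xi)=\min\{\Phi(x):x\in\mathcal F,\ y(x)=\xi\}.$$

Compute $\varphi(-\eta)$, $\varphi(0)$, and $\varphi(\eta)$ by three parallel recursive calls and one pass that evaluates $\Phi$. The function $\varphi$ is convex. If $\varphi(\eta)<\varphi(0)$, then $y>0$ on $\mathcal X$. If $\varphi(-\eta)<\varphi(0)$, then $y<0$ on $\mathcal X$. Otherwise the point found on $y=0$ lies in $\mathcal X$, and we return it.

*The search.* Put $s=m^{1/(2n^2r)}$ and $\mu=2n^2r+1$. Start from a simplex $\Sigma\subset\mathcal F$, with short vertices, that is large enough to meet $\mathcal X$. Say that a row *crosses* $\Sigma$ if it takes both signs on $\Sigma$. Repeat the following steps $\mu$ times, stopping earlier if no row crosses $\Sigma$.

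*Step 1.* In one pass, draw $O(s\log m)$ of the crossing rows by reservoir sampling.

*Step 2.* Triangulate the pieces into which the sample cuts $\Sigma$.

*Step 3.* Apply the side test, in parallel, to the hyperplanes of all facets of the triangulation. Unless a minimizer is returned, the answers identify a simplex that contains $\mathcal X$. Replace $\Sigma$ by this simplex.

With probability at least $1-m^{-2}$, a repetition divides the number of crossing rows by at least $s$. Since $s^\mu>m$, none remains at the end. Then $\Phi$ agrees on $\Sigma$ with a polynomial of degree at most two. One more pass computes this polynomial, and we minimize it over $\Sigma$.

The number of passes satisfies $k_d\le\mu(k_{d-1}+2)+1$ with $k_0=0$. Hence $k_n\le4\mu^n$. The depth of the recursion and the number of repetitions depend only on $n$ and $r$, so all numbers remain short. The parallel calls together store $O((s\log m)^{n^2})$ short numbers, which is at most $m^{1/r}L$ bits for large $m$. Fewer than $m$ samples are taken in all, so the probability of failure is at most $1/m$. $\square$

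## 9. Concluding remarks

We have shown that, for exact methods with limited memory, minimizing (1.2) is harder than solving a consistent system. In fixed dimension, memory for about $m^{1/r}$ rows leads to $\Theta(r^n)$ passes for the first problem and $O(r)$ passes for the second.

The lower bound also applies to identifying the active set. In the systems of Lemma 6.2 the equalities have rank $n$. A point $x$ with $W(x)=W(x_*)$ therefore yields $x_*$ after one more pass. So no model selection procedure within the memory bound can find such a point in fewer than $S-2$ passes.

Our results concern exact minimizers, and the hard systems involve many different scales. This is unavoidable, because the ellipsoid method needs only a number of passes polynomial in $n$, $L$, and $\log m$. The order of the rows is chosen adversarially. For methods that use only sums over the rows, such as those of [8], the order is irrelevant.

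Two questions remain open. First, the length in Lemma 6.2 is exponential in $S$, and for this reason Corollary 7.4 is proved only for $\Phi_1$. We do not know whether it holds for $\Phi_2$. Second, when $r$ is fixed and $n$ grows, our lower bound is of order $n^r$, while the bound of Theorem 8.1 is exponential in $n$. We do not know whether $n^{O(r)}$ passes suffice.
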